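\documentclass[paper=a4, fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\Lv}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\what}{\widehat}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\title{A universal formula for many-point resolution in super-resolution}
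\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Ammari computed the exact separation at which two point sources can be told from one in noisy band-limited data. We prove the counterpart of their formula for many sources. Let the Fourier transform of $n$ sources, with amplitudes of modulus at least $m_{\min}$, be known up to an error $\sigma$ on a symmetric convex aperture $K\subset\R^k$. Measure distances in the norm $\max_{\omega\in K}\omega\cdot x$. Then the computational resolution limits for number detection and for location recovery, for complex and for positive sources, all equal
\[
8\arctan\left(\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n}}\right)+o(1),\qquad n\to\infty,
\]
provided that $\log(m_{\min}/\sigma)\geqs n^{1-c_0}$, where $c_0>0$ is an absolute constant. The error is uniform in the noise level, in the aperture and in the dimension, which may grow arbitrarily fast with $n$. The formula covers all separations up to the Abbe limit, and shows that equally spaced collinear sources are asymptotically the hardest to resolve for every such aperture. The main tool is an inequality for Gram determinants which exchanges bandwidth for signal-to-noise ratio at the optimal rate.
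\end{abstract}

\section{Introduction}

An imaging system transmits only the frequencies in a bounded aperture. Noiseless data would still determine any finite set of point sources, so the resolving power of the system must depend on the noise. For two sources, Liu and Ammari \cite{LA} found this dependence exactly. With cutoff frequency $\Omega$, the resolution limit for detecting the source number is
\begin{equation}\label{eq:two}
\frac{4}{\Omega}\arcsin\left(\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac12}\right),\qquad \frac{\sigma}{m_{\min}}\leqs\frac12 .
\end{equation}
This formula is explicit all the way up to the classical limit. It is the same in every dimension. It also depends on the transfer function only through the extent of its support.

For $n$ sources, \cite{LA} gives estimates up to constant factors, and its authors point out that the method behind (\ref{eq:two}) does not carry over. There is also a geometric obstacle. Two points always lie on a line, whereas $n$ points can form curves, lattices or simplices, and the shape of the aperture can then matter. We show that the three features of (\ref{eq:two}) nevertheless reappear when $n$ is large.

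\subsection{Imaging model and resolution limits}

An \emph{aperture} is a compact convex set $K=-K\subset\R^k$ with nonempty interior. The sources form a measure $\mu=\sum_{j=1}^na_j\delta_{y_j}$ with $a_j\in\C$ and $|a_j|\geqs m_{\min}$. The measurement is
\begin{equation}\label{eq:model}
\mathbf Y(\omega)=\F[\mu](\omega)+\mathbf W(\omega)=\sum_{j=1}^na_je^{i\omega\cdot y_j}+\mathbf W(\omega),\qquad |\mathbf W(\omega)|<\sigma,\quad \omega\in K.
\end{equation}
We write $|x|$ for the Euclidean norm, and measure separation in the norm
\[
\|x\|=\max_{\omega\in K}\omega\cdot x ,
\]
whose dual unit ball is $K$. Thus $\|x\|=\Omega|x|$ for the ball of radius $\Omega$, and $\|x\|=\Omega\sum_a|x_a|$ for the cube $[-\Omega,\Omega]^k$. A set is $d$-\emph{separated} if $\|x-y\|\geqs d$ for any two distinct points of it. In these units the Rayleigh limit of \cite{LA} is $\pi$, and the Abbe limit, one period of the cutoff frequency, is $2\pi$.

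The following notions come from \cite{LZ1,LZ2,LA}.

\begin{defi}
A discrete measure $\what\mu$ is $\sigma$-admissible if $|\F[\what\mu]-\mathbf Y|<\sigma$ on $K$.

The limit $\D_{num}(K,n)$ is the infimum of the $d$ such that, for all $d$-separated sources and all measurements (\ref{eq:model}), no $\sigma$-admissible measure has fewer than $n$ atoms.

The limit $\D_{supp}(K,n)$ is the infimum of the $d$ such that, for all such sources and measurements, there are disjoint open balls of a common radius around the $y_j$, each of which contains one atom of every $\sigma$-admissible measure with $n$ atoms.

Restricting $\mu$ and $\what\mu$ to positive measures defines $\D^+_{num}(K,n)$ and $\D^+_{supp}(K,n)$.
\end{defi}

In those papers the sources are also confined to a ball of radius $O(n/\Omega)$. We make no such assumption.

\subsection{Previous mathematical contributions}

The stability theory of super-resolution goes back to Donoho \cite{Donoho}. Liu and Zhang \cite{LZ1} showed that in dimension one $\D_{num}$ and $\D_{supp}$ have the orders $(\sigma/m_{\min})^{1/(2n-2)}$ and $(\sigma/m_{\min})^{1/(2n-1)}$. The estimates in \cite{LA} place the constant for number detection between $2/e$ and $2e\pi$.

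In higher dimensions the known upper bounds lose factors that grow with $n$ and $k$ \cite{LZ2}. For the cube, Huang, Li and Liu \cite{HLL} recently obtained
\begin{equation}\label{eq:HLL}
\D_{num}\leqs 4\sqrt2\,\pi n\Big(\frac3{\sqrt5}\Big)^k\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-2}},
\end{equation}
and suggested that the factor $n$ can be removed.

These questions are tied to the smallest singular value of Fourier matrices. For equally spaced nodes on a line, its exponential rate follows from Slepian's work \cite{Slepian}; see \cite{Barnett,SU} for submatrices of the discrete Fourier matrix. Batenkov and Goldman \cite{BG} proved single-exponential bounds for general clusters in dimension one. In several variables, \cite{Li,DB} study how the power of the separation depends on the geometry of the nodes. Gassiat and Naulet \cite{GN} gave a dimension-free bound for Gaussian kernel matrices, sharp up to a factor $e^{O(n)}$. Such a factor changes a resolution limit by a multiplicative constant, so an asymptotic formula requires accuracy $e^{o(n)}$.

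Near the classical limit, the one-dimensional theory rests on Ingham's inequality \cite{Ingham,Moitra}. Chen and Moitra \cite{CM} showed that the plane behaves differently. They constructed pairs of configurations on triangular lattices, separated by more than the Abbe limit, whose data agree up to $e^{-c\sqrt n}$. Collinear configurations are therefore not the worst ones in every regime.

\subsection{Main contributions of this paper}

Throughout the paper $c_0=10^{-4}$. We have not tried to optimize this value.

\begin{thm}\label{thm:main}
For every $\eps>0$ there is $n_0(\eps)$ with the following property. Let $n\geqs n_0(\eps)$, let $K$ be any aperture in any dimension, and suppose that
\begin{equation}\label{eq:noise}
\frac{\sigma}{m_{\min}}\leqs\exp\big(-n^{1-c_0}\big).
\end{equation}
Then each of the limits $\D\in\{\D_{num},\D^+_{num},\D_{supp},\D^+_{supp}\}$ satisfies
\begin{equation}\label{eq:main}
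\left|\D(K,n)-8\arctan\left(\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n}}\right)\right|\leqs\eps .
\end{equation}
\end{thm}

In other words, resolving $n$ sources at a fixed separation $d<2\pi$ takes a signal-to-noise ratio $\cot(d/8)^{2n+o(n)}$, and for $d>2\pi$ a subexponential ratio suffices. Some restriction on the noise is necessary, since all four limits are infinite when $\sigma>m_{\min}/2$.

Because the theorem is uniform in $k$ and $K$, it also covers nonlinear phase encodings. Suppose that the data are $\sum_ja_je^{i\phi(y_j)}$, with $\phi$ in a compact symmetric convex family of real functions of finite dimension. Evaluating a basis of the family embeds the sources in some $\R^k$, and the upper bound applies with the distance $\max_\phi|\phi(y)-\phi(y')|$.

The error in (\ref{eq:main}) is additive, so the formula does not give the leading constant when $(\sigma/m_{\min})^{1/(2n)}\to0$. For that range, Corollary \ref{cor:low} removes both the factor $n$ and the dimensional factor from (\ref{eq:HLL}). We also show that the formula holds for general transfer functions, and that singular value thresholding attains it when $k\leqs\sqrt n$.

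The upper bound is the difficult part, and it has two ingredients. First, we split the sources at random into $N$ classes, each of which can be annihilated at negligible cost by a function of bandwidth about $\pi/N$. Second, we show that each class can be removed with only a fraction $\frac4\pi\arctan r$ of that bandwidth, at the price of a factor $1/r$ per source. The second ingredient uses only the symmetry and convexity of $K$. Its constant is that of the Schwarz lemma for harmonic functions \cite{Heinz}.

\subsection{Organization of the paper}

Section \ref{sec:vol} contains the volume-bandwidth inequality. Section \ref{sec:stab} uses it to find the sharp exponential rate for the stability of amplitude recovery. Section \ref{sec:res} proves Theorem \ref{thm:main} and its consequences, and Section \ref{sec:alg} treats the algorithm. Some elementary estimates are collected in the Appendix.

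\section{A volume-bandwidth inequality}\label{sec:vol}

\subsection{Statement of the inequality}

A \emph{filter of width} $w$ is a function $f(x)=\int e^{i\omega\cdot x}d\lambda(\omega)$, where $\lambda$ is a complex measure on $wK$. Its \emph{spectrum} is the support of $\lambda$, and its \emph{norm} $\|f\|_A$ is the total variation of $\lambda$. Under multiplication, widths add and norms are submultiplicative. For a filter $f$ of width $w$ and a discrete measure $\nu$, we have $|f|\leqs\|f\|_A$ and
\begin{equation}\label{eq:filter}
\sup_{w'K}|\F[f\nu]|\leqs\|f\|_A\sup_{(w+w')K}|\F[\nu]|,\qquad w'\geqs0.
\end{equation}
We identify measures on a finite set $U\subset\R^k$ with vectors in $\C^U$. Functions act on them by multiplication.

\begin{defi}
Let $K'\subset K$ be symmetric and convex. A \emph{flow over} $K'$ is a $C^1$ family $(\|\cdot\|_w)_{w>0}$ of Hilbert norms on $\C^U$ such that
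\begin{equation}\label{eq:flow}
\|e^{i\omega\cdot x}a\|_w\leqs\|a\|_{w+h}\qquad\text{for all }h\geqs0,\ \omega\in hK',\ a\in\C^U.
\end{equation}
For $S\subset U$, we denote by $\Phi_w(S)$ half the logarithm of the Gram determinant of $(\delta_x)_{x\in S}$ in the norm $\|\cdot\|_w$.
\end{defi}

Thus $\Phi_w(S)$ is the logarithm of a volume, and it is nondecreasing in $w$. Integrating (\ref{eq:flow}) gives $\|fa\|_w\leqs\|f\|_A\|a\|_{w+h}$ whenever $f$ has spectrum in $hK'$.

\begin{thm}[Volume-bandwidth inequality]\label{thm:vol}
Let $0<s_0<r\leqs1$ and $\tau>0$. There is a random variable $H\in[0,\tau]$, whose law depends only on $s_0,r,\tau$ and satisfies
\begin{equation}\label{eq:mean}
\E H\leqs\tau\Big(\frac4\pi\arctan r+\frac{\log r}{\log s_0}\Big),
\end{equation}
with the following property. Consider a flow over $K'$ on a disjoint union $U=J\cup S$. Let $f$ be a filter with spectrum in $\tau K'$ and $\|f\|_A\leqs1$ that vanishes on $S$. Then, for all $w>0$,
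\begin{equation}\label{eq:vol}
\Phi_w(J)+\Phi_w(S)+\sum_{x\in J}\log|f(x)|\leqs\E\,\Phi_{w+H}(U)+|J||S|\log\frac1r+\frac{\tau}{s_0}\sum_{x\in U}\|x\| .
\end{equation}
\end{thm}

\subsection{Proof of Theorem \ref{thm:vol}}

For a square matrix $M$, let $\mathcal N(M)=\max_{j\geqs0}\log\|\wedge^jM\|$. This is the sum of the logarithms of the singular values that exceed $1$. It is unitarily invariant and subadditive under products. Moreover, $\mathcal N(M(\zeta))$ is continuous and subharmonic when $M(\zeta)$ is holomorphic.

\begin{proof}
Number the points of $U$ from $0$, with those of $J$ first. By Cholesky factorization, $\|a\|_w=|T_wa|$, where $T_w$ is upper triangular, has positive diagonal and is $C^1$ in $w$. Let $R_\zeta=\diag(1,\zeta^{-1},\zeta^{-2},\dots)$. For an upper triangular matrix $M$, put
\[
M[\zeta]=R_\zeta MR_\zeta^{-1}=\big(\zeta^{j-i}M_{ij}\big)_{i,j}.
\]
This is a polynomial in $\zeta$, and $R_\zeta$ is unitary when $|\zeta|=1$.

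\textbf{Step 1.} We first show that rescaling by $R_s$ speeds up the flow. Precisely, let $0<s\leqs1$ and $c_s=\frac12(s+s^{-1})$. We claim that
\begin{equation}\label{eq:speed}
|R_sT_we^{i\omega\cdot x}a|\leqs|R_sT_{w+h}a|\qquad\text{for }\omega\in c_shK'.
\end{equation}
Fix $\omega\in K'$, and set $D=\diag(\omega\cdot x)$, $A=T_w'T_w^{-1}$ and $G=T_wDT_w^{-1}$. For real $|c|\leqs1$, condition (\ref{eq:flow}) says that $|T_we^{icwD}a|$ is nondecreasing in $w$. Differentiating gives $\re(A+icG)\geqs0$, where $\re$ denotes the Hermitian part.

Since $G[0]=D$, the matrix
\[
P(\zeta)=A[\zeta]+\tfrac i2(\zeta+\zeta^{-1})\big(G[\zeta]-D\big)
\]
is a polynomial in $\zeta$. As $D$ is real and diagonal, for $\zeta=e^{i\theta}$ we have
\[
\re P(\zeta)=R_\zeta\re(A+i\cos\theta\,G)R_\zeta^*\geqs0.
\]
By the minimum principle, $\re P(s)=\re(A[s]+ic_sG[s])\geqs0$. Hence $|R_sT_we^{ic_swD}a|$ is nondecreasing in $w$, which proves (\ref{eq:speed}).

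\textbf{Step 2.} Now fix $w$, and put
\[
\Delta(h)=\Phi_{w+h}(U)-\Phi_w(U),\qquad F_\lambda=\diag(f(\lambda x))_{x\in U},\qquad M_\lambda=T_wF_\lambda T_w^{-1}\quad(\lambda\in\C).
\]
Let $\lambda$ be real and $h=|\lambda|\tau/c_s$. We factor
\[
M_\lambda[s]=\big(R_sT_wF_\lambda T_{w+h}^{-1}R_s^{-1}\big)\big(R_sT_{w+h}T_w^{-1}R_s^{-1}\big).
\]
By (\ref{eq:speed}), the first factor is a contraction, and all singular values of the second are at least $1$. The second has determinant $e^{\Delta(h)}$. Therefore
\begin{equation}\label{eq:real}
\mathcal N(M_\lambda[\zeta])\leqs\Delta\big(|\lambda|\tau/c_{|\zeta|}\big),\qquad\lambda\in\R,\quad0<|\zeta|\leqs1 .
\end{equation}
For complex $\lambda$ we have $|f(\lambda x)|\leqs e^{\tau|\im\lambda|\|x\|}$. With $\beta=\tau\sum_{x\in U}\|x\|$, the maximum principle in $\zeta$ gives
\begin{equation}\label{eq:cplx}
\mathcal N(M_\lambda[\zeta])\leqs\mathcal N(M_\lambda)\leqs\mathcal N(T_w)+\mathcal N(T_w^{-1})+\beta|\im\lambda|,\qquad|\zeta|\leqs1 .
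\end{equation}

\textbf{Step 3.} We now let $\lambda$ depend on $\zeta$. Define
\[
\lambda(\zeta)=\frac{r}{1+r^2}\big(\zeta+\zeta^{-1}\big),\qquad u(\zeta)=\mathcal N\big(M_{\lambda(\zeta)}[\zeta]\big).
\]
Then $\lambda(r)=1$, and $u$ is continuous and subharmonic on $\C\setminus\{0\}$. The function $\lambda$ is real on the unit circle and on the real axis. So (\ref{eq:real}) gives
\[
u(e^{i\theta})\leqs\Delta\Big(\frac{2r\tau}{1+r^2}|\cos\theta|\Big)\leqs\Delta(\tau),\qquad u(\pm s)\leqs\Delta\Big(\frac{2r\tau}{1+r^2}\Big)\leqs\Delta(\tau)\quad(0<s\leqs1).
\]
In each of the upper and lower half-discs, $|\im\lambda|$ is harmonic. There $u-\beta|\im\lambda|$ is subharmonic, and it is bounded above by (\ref{eq:cplx}). It is at most $\Delta(\tau)$ at all boundary points other than $0$, hence throughout. In particular,
\[
u\leqs\Delta(\tau)+\beta/s_0\qquad\text{on }|\zeta|=s_0.
\]

Let $\zeta$ be distributed according to the harmonic measure of the annulus $s_0<|\zeta|<1$ seen from $r$. When $r=1$, take $\zeta=1$. Set $H=\tau|\lambda(\zeta)|$ if $|\zeta|=1$, and $H=\tau$ otherwise. Subharmonicity gives
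\begin{equation}\label{eq:upper}
u(r)\leqs\E\,\Delta(H)+\beta/s_0 .
\end{equation}
The inner circle has harmonic measure $\log r/\log s_0$. On the outer circle, the harmonic measure is dominated by the Poisson measure of the disc. The Fourier series of $|\cos\theta|$ shows that its Poisson integral at $r$ is
\[
\frac2\pi+\frac4\pi\sum_{j\geqs1}\frac{(-1)^{j+1}r^{2j}}{4j^2-1}=\frac2\pi\Big(r+\frac1r\Big)\arctan r .
\]
This proves (\ref{eq:mean}).

\textbf{Step 4.} Let $\widetilde\Phi$ denote logarithmic volumes for the norm $|R_rT_wa|$. In this norm, multiplication by $f$ is represented by $M_1[r]$. It annihilates $\C^S$, and so induces a map $\C^U/\C^S\to\C^J$. The vectors $(\delta_x)_{x\in J}$ have logarithmic volume $\widetilde\Phi(U)-\widetilde\Phi(S)$ in the quotient, and $\widetilde\Phi(J)$ in $\C^J$. Hence
\[
u(r)\geqs\widetilde\Phi(J)+\widetilde\Phi(S)-\widetilde\Phi(U)+\sum_{x\in J}\log|f(x)| .
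\]
For $Z\in\{J,S,U\}$ we have $\widetilde\Phi(Z)\geqs\Phi_w(Z)+\binom{|Z|}2\log\frac1r$, since the last term is the logarithm of the product of the $|Z|$ smallest singular values of $R_r$. By triangularity, equality holds for $Z=U$. Finally, $\binom{|U|}2-\binom{|J|}2-\binom{|S|}2=|J||S|$. Combining these facts with (\ref{eq:upper}) yields (\ref{eq:vol}).
\end{proof}

\section{Stability of amplitude recovery for an arbitrary aperture}\label{sec:stab}

This section is devoted to the following inequality of Ingham type below the critical bandwidth.

\begin{thm}\label{thm:stab}
Let $0<r\leqs1$ and $\eps>0$. There is $n_0(r,\eps)$ such that the following holds for $n\geqs n_0(r,\eps)$ and every aperture $K$ in every dimension. If $\nu=\sum_{x\in X}a_x\delta_x$, where $X$ is $1$-separated and $|X|\leqs n$, then
\[
\sup_{(4\arctan r+\eps)K}|\F[\nu]|\geqs r^n\exp\big(-n^{1-2c_0}\big)\max_{x\in X}|a_x| .
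\]
\end{thm}

\begin{remark}
The rate is optimal for every $K$. Let $w=4\arctan r$, and let $\mathrm T_{2j}$ be the Chebyshev polynomial. Then $\mathrm T_{2j}\big(\sin\frac\omega2/\sin\frac w2\big)$ is a trigonometric polynomial with $2j+1$ consecutive frequencies. It is bounded by $1$ on $[-w,w]$, and is at least $\frac12r^{-2j}$ at $\omega=\pi$. Place its coefficients on a line in $\R^k$.
\end{remark}

We fix $r$ and $0<\eps\leqs\frac12$, and take $n$ large in terms of these two numbers only. The letters $c,C$ denote positive absolute constants. We set
\[
Q=\lfloor n^{1/2000}\rfloor,\qquad N=Q^{11},\qquad\tau=\frac{(1+\eps)\pi}{N}.
\]

We shall often use \emph{elementary factors}, which are of the kind appearing in the location-amplitude identities of \cite{LA}. Let $\omega\in K$, $\alpha=|\omega\cdot(y-x_0)|>0$ and $h>0$. Put $h'=\min(h,\frac{\pi}{2\alpha})$. The function
\begin{equation}\label{eq:factor}
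x\longmapsto\frac{\sin(h'\omega\cdot(y-x))}{\sin(h'\omega\cdot(y-x_0))}
\end{equation}
is a filter of width $h$ and norm at most $\max(1,\frac\pi{2h\alpha})$. It equals $1$ at $x_0$ and vanishes on the hyperplane $\omega\cdot(x-y)=0$.

\subsection{Reduction of the dimension}

A $1$-separated set $X$ with at most $n$ points is \emph{reduced} if its diameter is at most $2nQ$ and there is a subspace $V$, of dimension $1\leqs p\leqs Q$, such that every difference of two points of $X$ lies within $2/n$ of $V$. The idea of removing many points with a single affine factor appears in \cite{GN}.

\begin{lem}\label{lem:reduce}
Let $X\ni0$ be $1$-separated with $|X|\leqs n$. There is a filter $f_0$ of width $3/Q$ and norm at most $n^{5n/Q}$ such that $f_0(0)=1$ and $\{x\in X:f_0(x)\ne0\}$ is reduced.
\end{lem}

\begin{proof}
Remove each point with $\|x\|>nQ$ by a factor (\ref{eq:factor}) of width $\pi/(2nQ)$ and norm $1$. By John's theorem, the span of $X$ carries a Euclidean norm with $|x|_0\leqs\|x\|\leqs\sqrt n\,|x|_0$.

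Suppose that the remaining points do not all lie within $1/n$ of a subspace of dimension less than $Q$. Choose $Q$ of them that span a parallelepiped of maximal volume. Each is at $|\cdot|_0$-distance more than $n^{-3/2}$ from the span of the other $Q-1$. Indeed, otherwise maximality would put every remaining point that close to this span.

The sum of the $Q$ dual functionals equals $1$ at all the chosen points, and has norm at most $Qn^{3/2}\leqs n^2$. Extend it to $\R^k$ by the Hahn--Banach theorem. One factor (\ref{eq:factor}) of width $n^{-2}$ and norm at most $n^5$ then removes all $Q$ points. This step can be repeated at most $n/Q$ times, and we let $f_0$ be the product of all the factors.
\end{proof}

Let $X$ be reduced. Choose an Auerbach basis of $V$, extend its coordinate functionals to $\omega_1,\dots,\omega_p\in K$, and put $\Pi x=(\omega_a\cdot x)_{a=1}^p$. Then $|\Pi x|\leqs\sqrt p\,\|x\|$ on $\R^k$, and $\|v\|\leqs\sqrt p\,|\Pi v|$ on $V$. Consequently,
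\begin{equation}\label{eq:Pi}
|\Pi(x-y)|\geqs\frac{\|x-y\|}{2\sqrt Q},\qquad x,y\in X.
\end{equation}
A function on $\R^p$ with spectrum in the Euclidean ball of radius $h$ pulls back under $\Pi$ to a filter of width $\sqrt Q\,h$.

By (\ref{eq:Pi}), distinct points $x,y\in X$ satisfy $|\omega_a\cdot(x-y)|\geqs1/(2Q)$ for some $a$. Hence, for $x\in X$ and $Z\subset X\setminus\{x\}$, a product of factors (\ref{eq:factor}) with $h=n^{-2}$ gives a filter $\ell_{x,Z}$ such that
\begin{equation}\label{eq:crude}
\ell_{x,Z}(x)=1,\qquad\ell_{x,Z}|_Z=0,\qquad\|\ell_{x,Z}\|_A\leqs n^{3|Z|}.
\end{equation}
It has width $1/n$, and its spectrum lies in the span of the $\omega_a$.

\subsection{Localization to lines}

The next proposition says that, at a cost of about $e^{\sqrt n}$, each point interacts only with points on one line through it.

\begin{prop}\label{prop:lines}
Let $L$ be an integer with $\max(p,\log n)\leqs L\leqs n^{1/100}$. Let $X'\subset\R^p$ consist of at most $n$ points, all with $|x|\leqs n^2$. For $x\in X'$ there are unit vectors $e_x$, numbers $\varpi(x)\geqs1$ and functions $g_x$ such that:
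\begin{enumerate}
\item[(i)] $g_x$ has spectrum in the Euclidean ball of radius $1/L$, and $\|g_x\|_A\leqs\exp(L^{33}\sqrt n)$;
\item[(ii)] $g_x(x)=\varpi(x)$;
\item[(iii)] $|g_x(y)|\leqs e^{-L}\varpi(y)$ for $y\in X'$, unless $y-x$ lies within Euclidean distance $1/L$ of both $\R e_x$ and $\R e_y$.
\end{enumerate}
\end{prop}

The proof combines auxiliary polynomials with weighted $\bar\partial$-estimates, a method that goes back to Bombieri \cite{Bombieri}. Write $\Lv_u(z;\xi)=\sum u_{z_a\bar z_b}(z)\xi_a\bar\xi_b$ for the Levi form. We use the following theorem of H\"ormander \cite{Hormander}. Suppose that $\phi$ is plurisubharmonic on $\C^p$, with $\Lv_\phi(z;\xi)\geqs\gamma(z)|\xi|^2$ for a positive continuous function $\gamma$. Then, for every $\bar\partial$-closed $(0,1)$-form $\eta$, there is a solution of $\bar\partial h=\eta$ with
\[
\int|h|^2e^{-\phi}\leqs2\int|\eta|^2\gamma^{-1}e^{-\phi},
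\]
provided that the right side is finite.

\begin{lem}\label{lem:berg}
There is an absolute constant $C_0$ with the following property. Let $u$ be smooth and strictly plurisubharmonic on $\C^p$, and let $\B$ be the reproducing kernel of the entire functions in $L^2(e^{-u})$. Let $q$ be a positive definite Hermitian form with $q(y-x)=1$. If $\Lv_u(z;\cdot)\geqs C_0\,p\,q$ whenever $q(z-x)\leqs4$, then
\[
|\B(x,y)|\leqs e^{-1}\sqrt{\B(x,x)\B(y,y)} .
\]
\end{lem}

\begin{proof}
After an affine change of variables, $q=|\cdot|^2$, $x=0$ and $|y|=1$. Fix a smooth radial cutoff $0\leqs\chi\leqs1$, with a profile independent of $p$, that equals $1$ for $|z|\leqs\frac14$ and vanishes for $|z|\geqs\frac12$. Put
\[
\phi=u+p\,\chi(2z)\log|z|^2+p\,\chi(2(z-y))\log|z-y|^2\leqs u .
\]
The two added terms lower the Levi form by at most $Cp|\xi|^2$. They vanish for $|z|\geqs\frac54$ and on the support of $\bar\partial\chi$.

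Let $f=\B(\cdot,0)$. If $C_0$ is large, H\"ormander's theorem gives $h$ with $\bar\partial h=f\bar\partial\chi$ and $\int|h|^2e^{-\phi}\leqs\frac1{400}\int|f|^2e^{-u}$. Near $0$ and $y$, the function $h$ is holomorphic and $e^{-\phi}$ is not integrable. Hence $h(0)=h(y)=0$.

The entire function $\chi f-h$ therefore equals $\B(0,0)$ at $0$ and vanishes at $y$. Its norm is at most $1.05\,\B(0,0)^{1/2}$. So the angle between $\B(\cdot,0)$ and $\B(\cdot,y)$ has sine at least $1/1.05$, and cosine less than $e^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lines}]
\textbf{Step 1.} Put $R=L^5$. For each pair $I$ of coordinates, a dimension count gives a polynomial $P_I$ in these two variables, of degree at most $2\sqrt n$, that vanishes on $X'$. Normalize its largest coefficient to have modulus $1$. Let $\chi_R$ be the probability density on $\C^2$ proportional to $\exp(-\sqrt{1+|z|^2/R^2})$. Define
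\[
v_I=\log|P_I|*\chi_R,\qquad v(z)=\sum_Iv_I(z_I).
\]
The function $v$ is smooth and plurisubharmonic. Since $\chi_R(z+h)\geqs e^{-|h|/R}\chi_R(z)$, we have
\begin{equation}\label{eq:slow}
\Lv_v(z;\xi)\geqs e^{-|z-x|/R}\Lv_v(x;\xi).
\end{equation}

By Lelong's inequality, $\Delta\log|P_I|$ has mass at least $c$ in the unit ball around any zero of $P_I$. So for $x\in X'$, the Levi form of $v_I$ at $x_I$ is at least $cR^{-4}$ on one of the two coordinate vectors.

Consider any real two-dimensional subspace of $\R^p$. By the Cauchy--Binet formula, its projection onto some pair $I$ has Jacobian at least $1/p$. Both singular values of this projection are then at least $1/p$. Hence the subspace contains a vector $\xi$ with $|\xi|\leqs p$ and $\Lv_v(x;\xi)\geqs cR^{-4}$.

By the minimax principle, the second smallest eigenvalue of the quadratic form $\Lv_v(x;\cdot)$ on $\R^p$ is at least $cR^{-4}p^{-2}$. Let $e_x$ be a unit eigenvector for the smallest one. Then
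\begin{equation}\label{eq:eig}
\Lv_v(x;\xi)\geqs cR^{-4}p^{-2}\dist(\xi,\R e_x)^2,\qquad\xi\in\R^p.
\end{equation}
When $p=1$ we take $v=0$ and $e_x=1$, and this is trivial.

\textbf{Step 2.} Put $\Gamma=L^{29}\sqrt n$ and
\[
u(z)=L^{26}v(z)+\frac{L^2}{R}\sqrt{R^2+|\im z|^2}+\Gamma\log\big(2n^2+2|z|^2\big).
\]
Let $\B$ be the kernel associated with $u$. By Lemma \ref{lem:mahler}, $L^{26}|v|\leqs\Gamma\log(n+|z|)$. In particular $\int e^{-u}\leqs1$. Testing with the constant function, and using the mean value inequality on unit balls, we obtain
\begin{equation}\label{eq:diag}
1\leqs\B(z,z)\leqs(n+|z|)^{5\Gamma}e^{|\im z|/L^3}.
\end{equation}

Suppose that $x,y\in X'$, $|y-x|\leqs R$ and $\dist(y-x,\R e_x)>1/L$. By (\ref{eq:eig}), there is $0<\lambda\leqs CL^{24}$ such that the form
\[
q(\xi)=\frac{|\xi|^2}{4R^2}+\lambda\Lv_v(x;\xi)
\]
satisfies $q(y-x)=1$. If $q(z-x)\leqs4$, then $|z-x|\leqs4R$. For such $z$, (\ref{eq:slow}) and the second term of $u$ give
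\[
\Lv_u(z;\xi)\geqs cL^{26}\Lv_v(x;\xi)+cL^2|\xi|^2/R^2\geqs C_0\,p\,q(\xi).
\]
So Lemma \ref{lem:berg} applies. Its conclusion is symmetric in $x$ and $y$, and therefore holds also when $|y-x|\leqs R$ and $\dist(y-x,\R e_y)>1/L$.

\textbf{Step 3.} Let $b$ be the function of Lemma \ref{lem:sinc}, and let $l=\lceil L^{31}\sqrt n\rceil\leqs n$. Define
\[
g_x(z)=2\,b\Big(\frac z{n^3}\Big)^{l}\,b\Big(\frac{z-x}R\Big)^{L^3}\left(\frac{\B(z,x)}{\sqrt{\B(x,x)}}\right)^{L},\qquad\varpi(y)=2\,b\Big(\frac y{n^3}\Big)^{l}\B(y,y)^{L/2}.
\]
Then $\varpi\geqs2(1-n^{-2})^n\geqs1$ on $X'$, and (ii) holds.

For $|y-x|\leqs R$, property (iii) follows from Step 2. For $|y-x|>R$, it follows from the Cauchy--Schwarz inequality and $|b((y-x)/R)|^{L^3}\leqs(1+\frac1{3L})^{-L^3/2}\leqs e^{-L}$.

By (\ref{eq:diag}) and the Paley--Wiener theorem, the spectrum of $g_x$ lies in the ball of radius $n^{-2}+2L^{-2}\leqs1/L$. For real $z$ we have $|b(z/n^3)|\leqs n^5/(n+|z|)$. Together with (\ref{eq:diag}), this gives $\|g_x\|_{L^1(\R^p)}\leqs n^{5l}$. The Fourier transform of $g_x$ is thus bounded by $n^{5l}$ and supported in a set of volume at most $1$. This proves (i).
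\end{proof}

\subsection{Splitting the sources into sparse classes}

\begin{prop}\label{prop:split}
Let $X\ni0$ be reduced. There are a subspace $E\subset\R^k$ containing $\omega_1,\dots,\omega_p$, with $\dim E\leqs2n/Q$, and a partition $X=X_1\cup\dots\cup X_N$, with $|X_i|\leqs2n/N$, such that the following holds. For every $i$ and every $x_*\in X$, there is a filter with spectrum in $\tau K\cap E$ and norm at most $\exp(n^{3/4})$ that equals $1$ at $x_*$ and vanishes on $X_i\setminus\{x_*\}$.
\end{prop}

\begin{proof}
\textbf{Step 1.} The map $\Pi$ is injective on $X$ by (\ref{eq:Pi}). Apply Proposition \ref{prop:lines} to $\Pi X$ with $L=NQ$, and regard $e_x$, $\varpi$ and $g_x$ as indexed by $X$. The \emph{fibre} $\mathcal S_x$ is the set of $y\in X$ for which $\Pi(y-x)$ lies within $1/L$ of both $\R e_x$ and $\R e_y$. It contains $x$.

Let $v_x\in V$ satisfy $\|v_x\|=1$ and $\Pi v_x\in\R e_x$. Put $\eta=1/Q$. If $y\in\mathcal S_x$, then in the norm $\|\cdot\|$ the vector $y-x$ lies within $\sqrt p/L+(2p+2)/n\leqs\eta$ of both $\R v_x$ and $\R v_y$. Since $X$ is $1$-separated, it follows that $\|v_x\pm v_y\|\leqs4\eta$ for one choice of sign.

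Call $x$ \emph{rich} if $|\mathcal S_x|\geqs Q$. Take a maximal family of rich points with disjoint fibres. It has at most $n/Q$ members. For each member $x'$, choose a frequency $\omega\in K$ with $\omega\cdot v_{x'}=1$. Let $E$ be the span of these frequencies and the $\omega_a$.

The fibre of any rich $x$ meets the fibre of some member. So there is $\theta_x\in K\cap E$ with $|\theta_x\cdot v_x|\geqs1-8\eta$. For distinct $y,y'\in\mathcal S_x$ we get
\[
|\theta_x\cdot(y-y')|\geqs(1-2\eta)(1-8\eta)-2\eta\geqs1-12\eta .
\]

\textbf{Step 2.} For rich $x$ and $j\in\mathbb Z$, consider the \emph{block}
\[
\Big\{y\in\mathcal S_x:\ \frac{\theta_x\cdot(y-x)}{NQ}\in[j,j+1)\Big\}.
\]
It has at most $(1+\eps/8)NQ$ points, and at most $n^2$ blocks are nonempty.

Assign the points of $X$ independently and uniformly to $N$ classes. By Chernoff's bound, a given class contains more than $(1+\eps/4)Q$ points of a given block with probability at most $e^{-c\eps^2Q}$. A union bound gives a partition in which this never happens, and in which $|X_i|\leqs2n/N$ for all $i$.

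\textbf{Step 3.} Fix $i$ and $x_*$, and let $S=X_i\cup\{x_*\}$. For each $x\in S$ we construct a filter $h_x$, with spectrum in $E$, that equals $1$ at $x$ and vanishes at the other points of $S\cap\mathcal S_x$.

If $x$ is not rich, we use (\ref{eq:crude}). If $x$ is rich, we use (\ref{eq:crude}) for the at most $4Q$ points in the blocks $j=-1,0$. The other points of $S\cap\mathcal S_x$ split into at most $(1+\eps/4)Q+1$ families, each with at most one point per block. We apply Lemma \ref{lem:oneD} in the variable $t=\theta_x\cdot(y-x)/(NQ)$. It annihilates each family by a filter of width $\pi/(NQ)$ and norm at most $n^3$ that equals $1$ at $x$.

In both cases the product $h_x$ has width $(1+\eps/2)\pi/N$ and norm at most $n^{18Q}$. Hence $h_x\cdot(g_x\circ\Pi)$ has spectrum in $\tau K\cap E$. The matrix
\[
M_{xy}=\frac{h_x(y)\,g_x(\Pi y)}{\varpi(y)},\qquad x,y\in S,
\]
has unit diagonal. Its other entries are at most $n^{18Q}e^{-L}\leqs\frac1{2n}$ in modulus. So $M$ is invertible, and the rows of $M^{-1}$ have $\ell^1$ norm at most $2$. The filter
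\[
\frac1{\varpi(x_*)}\sum_{x\in S}(M^{-1})_{x_*x}\;h_x\cdot(g_x\circ\Pi)
\]
takes the required values. Its norm is at most $2n^{18Q}\exp(Q^{396}\sqrt n)\leqs\exp(n^{3/4})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}

\begin{proof}
Put $w_*=4\arctan r+8\eps$. It is enough to show that, for every $\nu$ on a reduced set $X$ with $\max|a_x|=1$,
\begin{equation}\label{eq:goal}
\mathcal E:=\sup_{w_*K}|\F[\nu]|\geqs r^n\exp\Big(-\frac{Cn\log n}Q\Big).
\end{equation}
Indeed, for a general $\nu$, move a largest amplitude to $0$ and apply (\ref{eq:goal}) to $f_0\nu$, with $f_0$ from Lemma \ref{lem:reduce}. By (\ref{eq:filter}) this gives the theorem with $9\eps$ in place of $\eps$.

After a translation and a change of phase, we may assume that $0\in X$ and $a_0=1$. We may also assume that $\mathcal E\leqs e^{-n/Q}$.

\textbf{Step 1.} We find a tight cluster of points whose amplitudes are not too small. Put $\rho=n/Q^2$ and $m=\lfloor n/Q^7\rfloor$. Call $x\in X$ \emph{heavy} if $\|x\|\leqs\rho$ and $|a_x|\geqs e^{-n/Q}$.

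The filter $\varphi(x)=b(\Pi x/\rho)^{\lfloor\rho/Q\rfloor}$ has width $Q^{-1/2}$ and norm $1$. By (\ref{eq:Pi}) and Lemma \ref{lem:sinc}, $|\varphi(x)|\leqs e^{-n/Q^6}$ for $x\in X$ with $\|x\|>\rho$. Let $Z$ be the set of nonzero heavy points. Integrating $\varphi\,\ell_{0,Z}$ against $\nu$ gives
\[
1\leqs n^{3|Z|}\big(\mathcal E+ne^{-n/Q^6}\big).
\]
This is impossible if $|Z|<m$. So we can fix a set $J$ of $m$ heavy points.

Take $E$ and the $X_i$ from Proposition \ref{prop:split}. Put $S_i=X_i\setminus J$ and $Z_i=S_1\cup\dots\cup S_i$, with $Z_0=\emptyset$. Then
\begin{equation}\label{eq:moment}
\sum_{x\in J\cup S_i}\|x\|\leqs m\rho+\frac{4n^2Q}N\leqs2m\rho .
\end{equation}
For $x\in J$, let $f_{i,x}$ be the filter of Proposition \ref{prop:split} with $x_*=x$. Let $\zeta_x$ be independent and uniform on the unit circle. By Jensen's formula, $\E\log|\sum_{x\in J}\zeta_xf_{i,x}(y)|\geqs0$ for each $y\in J$. Fix a suitable choice of the $\zeta_x$ and normalize. We obtain a filter $f_i$ with spectrum in $\tau K\cap E$ such that
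\begin{equation}\label{eq:fi}
\|f_i\|_A\leqs1,\qquad f_i|_{S_i}=0,\qquad\sum_{y\in J}\log|f_i(y)|\geqs-2mn^{3/4}.
\end{equation}

\textbf{Step 2.} Let $K'=K\cap E$, and normalize Lebesgue measure on $E$ so that $K'$ has measure $1$. Define
\begin{equation}\label{eq:norms}
\|a\|_w^2=\int_{wK'}\Big|\sum_{x\in X}a_xe^{i\omega\cdot x}\Big|^2d\omega .
\end{equation}
These are Hilbert norms, because $E$ separates the points of $X$. They depend smoothly on $w$. They form a flow over $K'$, because $wK'+hK'=(w+h)K'$.

For disjoint $U,Z\subset X$, the quotient norms $\min_{a'\in\C^Z}\|a+a'\|_w$ on $\C^U$ again form a flow. We denote their logarithmic volumes by $\Phi_w(\cdot\mid Z)$. They satisfy the chain rule
\[
\Phi_w(U\cup U'\mid Z)=\Phi_w(U'\mid Z)+\Phi_w(U\mid Z\cup U').
\]
We have $\|\delta_x\|_w=w^{\dim E/2}$. By (\ref{eq:crude}), the $\|\cdot\|_w$-distance from $\delta_x$ to $\C^Z$ is at least $n^{-3|Z|}\|\delta_x\|_{w-1/n}$. The chain rule therefore gives, for $\eps\leqs w\leqs10$,
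\begin{equation}\label{eq:apriori}
|\Phi_w(U\mid Z)|\leqs4|U|\,n\log n,\qquad\Phi_w(J)\geqs-\frac{Cmn\log n}Q .
\end{equation}

Now apply Theorem \ref{thm:vol} to the quotient flow on $J\cup S_i$ modulo $Z_{i-1}$, with $f=f_i$ and $s_0=1/Q$. Using (\ref{eq:moment}), (\ref{eq:fi}), the chain rule and $H\leqs\tau$, we find
\begin{align}
\Phi_w(J\mid Z_{i-1})\leqs{}&\E\,\Phi_{w+H}(J\mid Z_i)+\big[\Phi_{w+\tau}(S_i\mid Z_{i-1})-\Phi_w(S_i\mid Z_{i-1})\big]\nonumber\\
&+m|S_i|\log\frac1r+2mn^{3/4}+2\tau Qm\rho .\label{eq:step}
\end{align}

\textbf{Step 3.} We iterate (\ref{eq:step}) along a random walk in the bandwidth. Let $w_0$ be uniform on $[\eps,2\eps]$, and let $w_i=w_{i-1}+H_i$, where the $H_i$ are independent copies of $H$, independent also of $w_0$. All the bandwidths that occur lie in $[\eps,10]$.

Use (\ref{eq:step}) with $w=w_{i-1}$. Given the $H_j$, this $w$ is uniform on an interval of length $\eps$. The bracket is the increment of a monotone function over a step $\tau$. So by (\ref{eq:apriori}) its expectation is at most $8\tau\eps^{-1}|S_i|\,n\log n$. The sum of these bounds over $i$ is at most $mn/Q$.

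The last two terms of (\ref{eq:step}) sum to at most $Cmn/Q$. Telescoping, and using the second bound in (\ref{eq:apriori}), we obtain
\begin{equation}\label{eq:tele}
\E\,\Phi_{w_N}(J\mid X\setminus J)\geqs-mn\log\frac1r-\frac{Cmn\log n}Q .
\end{equation}

By (\ref{eq:mean}), $N\,\E H\leqs4\arctan r+4\eps$. By Hoeffding's inequality,
\[
\mathbb P(w_N>w_*-\eps)\leqs\exp\Big(-\frac{2\eps^2}{N\tau^2}\Big)\leqs\frac1n .
\]
In view of monotonicity and (\ref{eq:apriori}), the lower bound (\ref{eq:tele}) therefore holds for $\Phi_{w_*-\eps}(J\mid X\setminus J)$, with a larger $C$.

\textbf{Step 4.} For $x\in J$, the measure $a_x^{-1}\ell_{x,J\setminus\{x\}}\,\nu$ equals $\delta_x$ modulo $\C^{X\setminus J}$. Its norm $\|\cdot\|_{w_*-\eps}$ is at most $e^{n/Q}n^{3m}10^{\dim E}\,\mathcal E$. By Hadamard's inequality,
\[
\Phi_{w_*-\eps}(J\mid X\setminus J)\leqs m\log\mathcal E+\frac{Cmn}Q .
\]
Comparison with Step 3 proves (\ref{eq:goal}).
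\end{proof}

\section{Many-point resolution in the multi-dimensional super-resolution}\label{sec:res}

In this section we write $t=(\sigma/m_{\min})^{1/(2n)}$. \emph{Lagrange filters} of a set $\{y_1,\dots,y_n\}$ are filters with $\ell_i(y_j)=\delta_{ij}$. Suppose that $\max|a_j|\leqs M\sup_{wK}|\F[\nu]|$ for all $\nu=\sum a_j\delta_{y_j}$. Then, by the Hahn--Banach theorem in $C(wK)$, there are Lagrange filters of width $w$ and norm at most $M$.

\begin{lem}\label{lem:lagr}
Let $0<\eps\leqs1$, let $n$ be large in terms of $\eps$, and assume (\ref{eq:noise}). Every $1$-separated set of $n$ points has Lagrange filters of width $4\arctan t+\eps$ and norm at most $M$, where
\begin{equation}\label{eq:M}
\frac{\sigma M^2}{m_{\min}}\leqs\exp\Big(-\frac12n^{1-c_0}\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $r$ be the least multiple of $\eps/16$ that is at least $t+\eps/16$. If this exceeds $1$, take $r=1$. Only finitely many values of $r$ occur, and $4\arctan r\leqs4\arctan t+\eps/2$. In both cases $(t/r)^{2n}\leqs\exp(-n^{1-c_0})$ for large $n$. Now apply Theorem \ref{thm:stab} with $\eps/2$, which gives $M=r^{-n}\exp(n^{1-2c_0})$.
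\end{proof}

\subsection{Upper bound for number detection and location recovery}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let the sources be $d$-separated, with $d=8\arctan t+3\eps$. After rescaling, they are $1$-separated and the data are given on $dK$. Let $\what\mu=\sum_l\what a_l\delta_{\what y_l}$ be $\sigma$-admissible, so that $|\F[\what\mu-\mu]|<2\sigma$ on $dK$.

\textbf{Step 1.} Take the filters $\ell_j$ of Lemma \ref{lem:lagr}. For a filter $g$ of width $\eps$ and norm at most $1$, form the $n\times n$ matrix
\[
A_g=\Big(\frac1{a_i}\int g\,\ell_i\ell_j\,d\what\mu\Big)_{i,j}.
\]
The product $g\ell_i\ell_j$ has width $d$. So (\ref{eq:filter}) gives, in operator norm,
\begin{equation}\label{eq:kappa}
\big\|A_g-\diag(g(y_j))\big\|\leqs\kappa:=\frac{2n\sigma M^2}{m_{\min}} .
\end{equation}
By (\ref{eq:M}), $\kappa\leqs n^{-4}$. Hence $A_1$ is invertible. Its rank is at most the number of atoms of $\what\mu$, so $\what\mu$ has at least $n$ atoms.

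\textbf{Step 2.} Suppose that $\what\mu$ has exactly $n$ atoms, and let $B=(\ell_j(\what y_l))_{l,j}$. Then
\[
A_g=\diag(a_j)^{-1}B^\top\diag\big(\what a_l\,g(\what y_l)\big)B .
\]
So $A_1^{-1}A_g$ has the eigenvalues $g(\what y_l)$. By (\ref{eq:kappa}), this matrix is within $4\kappa$ of $\diag(g(y_j))$. The Bauer--Fike theorem and continuity of eigenvalues show that each $g(y_j)$ is within $8n\kappa$ of some $g(\what y_l)$.

Assume that $\|\what y_l-y_j\|\geqs\frac12$ for some $j$ and all $l$. Choose $\theta_l\in K$ with $\theta_l\cdot(\what y_l-y_j)\geqs\frac12$, and take
\[
g(x)=\frac1n\sum_{l=1}^n\sinc\big(\eps\,\theta_l\cdot(x-y_j)\big).
\]
Then $g(y_j)=1$, while $g(\what y_l)\leqs1-c\eps^2/n$ for all $l$ by Lemma \ref{lem:sinc}. This is a contradiction for large $n$. Hence each of the disjoint open balls of radius $\frac12$ around the $y_j$ contains an atom of $\what\mu$.

All four limits are therefore at most $8\arctan t+3\eps$.
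\end{proof}

\subsection{Lower bound for positive sources}

We use Gaussian quadrature for a discrete measure. The unweighted version, based on discrete Chebyshev polynomials, appears in \cite{GN} for Gaussian mixtures. Here a varying weight yields the exact rate for all $d<2\pi$.

\begin{prop}\label{prop:lower}
Fix $0<d<2\pi$. Let $\mu_n$ consist of $n$ unit masses with spacing $d$ on $\R$. There is a positive measure $\what\mu_n$ with $n-1$ atoms such that
\[
\sup_{|\omega|\leqs1}\big|\F[\mu_n-\what\mu_n](\omega)\big|\leqs\tan(d/8)^{2n}e^{o(n)} .
\]
\end{prop}

\begin{proof}
Let $\psi$, $\mathcal U$ and $\mathcal G$ be as in Lemma \ref{lem:pot}. The domain $\mathcal G$ is simply connected, and $\psi-\mathcal U$ is symmetric under conjugation. So $\psi-\mathcal U=\re h$, where $h$ is holomorphic in $\mathcal G$ and real on $[-1,1]$.

Put $x_j=-1+(2j-1)/n$ and $P(z)=\prod_{j=1}^n(z-x_j)$. Consider the Gaussian quadrature with $n-1$ nodes $\what x_l$ and weights $\lambda_l$ for the measure $\sum_je^{nh(x_j)}\delta_{x_j}$. Its weights are positive, its nodes interlace the $x_j$, and it is exact up to degree $2n-3$ \cite{Szego}. With $\what P(z)=\prod_l(z-\what x_l)$, exactness gives
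\begin{equation}\label{eq:gauss}
\sum_j\frac{e^{nh(x_j)}}{z-x_j}-\sum_l\frac{\lambda_l}{z-\what x_l}=\frac{\gamma_n}{P(z)\what P(z)}
\end{equation}
for a constant $\gamma_n$.

Taking residues, we find $\what P(x_j)P'(x_j)=\gamma_ne^{-nh(x_j)}$. Since $\sum_j\what P(x_j)/P'(x_j)=1$, it follows that
\[
\gamma_n^{-1}=\sum_je^{-nh(x_j)}P'(x_j)^{-2}.
\]
For $j=\lceil n/2\rceil$, Stirling's formula gives $P'(x_j)^2=e^{-2n+o(n)}$. As $\mathcal U(0)=-2$, we conclude that
\[
0<\gamma_n\leqs e^{n\psi(0)+o(n)}=\tan(d/8)^{2n}e^{o(n)}.
\]

Let $\mu_n=\sum_j\delta_{ndx_j/2}$ and $\what\mu_n=\sum_l\lambda_le^{-nh(\what x_l)}\delta_{nd\what x_l/2}$. By (\ref{eq:gauss}),
\[
\F[\mu_n-\what\mu_n](\omega)=\frac{\gamma_n}{2\pi i}\oint\frac{e^{i\omega ndz/2}}{e^{nh(z)}P(z)\what P(z)}\,dz
\]
along any Jordan curve in $\mathcal G$ that surrounds $[-1,1]$.

Given $\eps>0$, the set where $\psi\leqs\frac d2|\im z|-\eps$ is compact in $\mathcal G$. Fix a smooth curve that surrounds this set as well. By interlacing, $\frac1n\log|P\what P|\to\mathcal U$ uniformly on the curve. For $|\omega|\leqs1$ the integrand is therefore at most $e^{\eps n+o(n)}$. Since $\eps$ is arbitrary, the proposition follows.
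\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We may assume that $8\arctan t>2\eps$. Choose a positive multiple $d$ of $\eps$ in $[8\arctan t-2\eps,\,8\arctan t-\eps]$. Only finitely many $d$ occur, all less than $2\pi$, and $\tan(d/8)\leqs(1-\eps/8)t$.

Place $m_{\min}\mu_n$ and $m_{\min}\what\mu_n$ on a line $\R e$ with $\|e\|=1$. Since $|\omega\cdot e|\leqs1$ on $K$, their Fourier transforms differ by less than $\sigma$ on $K$ for large $n$. So $m_{\min}\what\mu_n$ is a positive $\sigma$-admissible measure with $n-1$ atoms for the noiseless measurement.

It stays admissible when we add a sufficiently small positive mass far from the sources. The resulting measure has $n$ atoms and violates the requirement for location recovery. All four limits are thus at least $8\arctan t-2\eps$.
\end{proof}

\subsection{Resolution at very low noise}

The next bound holds for all $n$. In its range, it gives the improvement of (\ref{eq:HLL}) proposed in \cite[(3.4)]{HLL}, with a constant that does not even depend on the dimension.

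\begin{cor}\label{cor:low}
There is an absolute constant $C$ such that, for all $n\geqs2$ and all apertures,
\[
\D_{num}(K,n)\leqs C\Big(\frac\sigma{m_{\min}}\Big)^{\frac1{2n-2}}\qquad\text{whenever}\qquad\Big(\frac\sigma{m_{\min}}\Big)^{\frac1{2n-2}}\leqs\frac1C .
\]
\end{cor}

\begin{proof}
Let $\nu=\sum a_j\delta_{y_j}$ be supported on $n$ points that are $1$-separated. Then
\[
\max|a_j|\leqs C_1^{n-1}\sup_{4K}|\F[\nu]|
\]
with $C_1$ absolute. For large $n$ this is Theorem \ref{thm:stab} with $r=1$ and $\eps=\frac12$. For the remaining $n$ it follows from a product of factors (\ref{eq:factor}).

The Tur\'an--Nazarov inequality \cite{Nazarov} states that an exponential sum $\phi$ with $n$ real frequencies satisfies $\sup_I|\phi|\leqs(C_2|I|/|I'|)^{n-1}\sup_{I'}|\phi|$ for intervals $I'\subset I$. As in \cite{BG}, we use it to shrink the band, here along each line through the origin. For $d\leqs8$ we obtain Lagrange filters of width $d/2$ and norm $M\leqs(C_3/d)^{n-1}$.

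Take $d=C(\sigma/m_{\min})^{1/(2n-2)}$ with $C$ large. Then $\kappa<1$ in (\ref{eq:kappa}) with $g=1$, and the rank argument applies.
\end{proof}

\subsection{Many-point resolution for general transfer functions}

Let $\chi$ be continuous on $K$, with $|\chi|\leqs1$ and with no zero in the interior of $K$. Replace (\ref{eq:model}) by $\mathbf Y=\chi\F[\mu]+\mathbf W$, and call $\what\mu$ admissible if $|\chi\F[\what\mu]-\mathbf Y|<\sigma$ on $K$.

\begin{thm}
For this model, (\ref{eq:main}) holds under (\ref{eq:noise}) for all $n\geqs n_0(\eps,\chi)$.
\end{thm}

\begin{proof}
The lower bound persists because $|\chi|\leqs1$. For the upper bound, restrict the data to $(1-\eps)K$ and divide by $\chi$. The restriction multiplies the required separation by $(1-\eps)^{-1}$. The division multiplies $\kappa$ in (\ref{eq:kappa}) by a constant, which (\ref{eq:M}) absorbs. Since $\eps$ is arbitrary, the claim follows.
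\end{proof}

For example, consider an incoherent microscope with a circular pupil, wavelength $\lambda$ and numerical aperture $\mathrm{NA}$. Its cutoff frequency is $4\pi\,\mathrm{NA}/\lambda$, so its many-point resolution is
\[
\frac{\lambda}{2\,\mathrm{NA}}\left(\frac4\pi\arctan\left(\Big(\frac\sigma{m_{\min}}\Big)^{\frac1{2n}}\right)+o(1)\right).
\]
This is Abbe's formula multiplied by an explicit factor that depends only on the noise and the source number.

\section{An optimal algorithm}\label{sec:alg}

The singular value thresholding of \cite{LZ1,LA} has a natural version for a general aperture. Assume that the noise is measurable. Equip $\frac12K$ with the uniform probability measure. Let $\mathbf H$ be the integral operator on $L^2(\frac12K)$ with kernel $\mathbf Y(\omega+\omega')$. The algorithm returns the number of singular values of $\mathbf H$ that exceed $\sigma$. It needs no input other than the data and the noise level.

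\begin{thm}
Let $\eps>0$, let $n$ be large in terms of $\eps$, and let $k\leqs\sqrt n$. Assume (\ref{eq:noise}). If the sources are separated by
\[
8\arctan\left(\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n}}\right)+4\eps,
\]
then the algorithm returns $n$.
\end{thm}

\begin{proof}
We may assume that $\eps\leqs1$. Rescale so that the sources are $1$-separated and the half-aperture is $wK$, where $w=4\arctan t+2\eps$. Let $\mathbf V:\C^n\to L^2(wK)$ send $a$ to $\sum_ja_je^{i\omega\cdot y_j}$. Then $\mathbf H=\mathbf V\diag(a_j)\mathbf V^\top+\mathbf\Delta$, where $\|\mathbf\Delta\|\leqs\sigma$. So at most $n$ singular values of $\mathbf H$ exceed $\sigma$.

Use the flow (\ref{eq:norms}) with $K'=K$ and the filters of Lemma \ref{lem:lagr}. For every $a\in\C^n$ and every $j$,
\[
\eps^{k/2}|a_j|=\|\ell_ja\|_\eps\leqs M\|a\|_w=Mw^{k/2}\|\mathbf Va\| .
\]
Hence the $n$-th singular value of $\mathbf V\diag(a_j)\mathbf V^\top$ is at least $m_{\min}(\eps/w)^k/(nM^2)$. By (\ref{eq:M}) this exceeds $2\sigma$. Weyl's inequality completes the proof.
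\end{proof}

By Theorem \ref{thm:main}, no algorithm can improve on this separation by more than $4\eps+o(1)$.

\appendix
\section{Some inequalities}

We write $\sinc t=(\sin t)/t$.

\begin{lem}\label{lem:sinc}
For real $t$ we have $\sinc^2t\leqs(1+t^2/3)^{-1}$. The function $b(z)=\prod_{a=1}^p\sinc(z_a/\sqrt p)$ is the Fourier transform of a probability measure on the unit ball of $\R^p$. For real $x$,
\[
|b(x)|\leqs\Big(1+\frac{|x|^2}{3p}\Big)^{-1/2},\qquad\text{and}\qquad b(x)\geqs1-|x|^2\quad\text{if }|x|\leqs1 .
\]
\end{lem}

\begin{proof}
For $|t|<\pi$, Euler's product gives $\sinc^2t\leqs e^{-t^2/3}$. For $t^2\geqs\frac32$, use $\sinc^2t\leqs t^{-2}$. The measure is the uniform one on $[-p^{-1/2},p^{-1/2}]^p$. The bounds for $b$ follow by multiplication, using $\sinc t\geqs1-t^2/6$ for the last one.
\end{proof}

\begin{lem}\label{lem:mahler}
Let $P$ be a polynomial on $\C^2$ of degree at most $D$, where $D\geqs1$, whose largest coefficient has modulus $1$. Let $\chi_R$ be as in the proof of Proposition \ref{prop:lines}, with $1\leqs R\leqs n$ and $n\geqs2$. Then
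\[
\big|(\log|P|*\chi_R)(z)\big|\leqs CD\log(n+|z|).
\]
\end{lem}

\begin{proof}
The upper bound follows from $|P(z)|\leqs(D+1)^2(1+|z|)^D$.

For the lower bound, note that the convolution is an average of means of $\log|P|$ over tori centred at $z$, with radii $r_1,r_2$. Translating back to the origin shows that $P(z+\cdot)$ has a coefficient of modulus at least $(D+1)^{-2}(1+|z|)^{-D}$. Mahler's inequality \cite{Mahler} states that each coefficient of a polynomial of degree at most $D$ in two variables is at most $4^D$ times the geometric mean of its modulus on the unit torus. So the mean of $\log|P|$ over our torus is at least
\[
-CD\log(2+|z|)+D\log\min(1,r_1,r_2).
\]
The $\chi_R$-average of $\log\min(1,r_1,r_2)$ is at least $-C$.
\end{proof}

\begin{lem}\label{lem:oneD}
Consider at most $n$ real numbers $t_i$ that lie in distinct intervals $[j,j+1)$, with $j\in\mathbb Z\setminus\{-1,0\}$. For large $n$, there is a function $\phi$ with spectrum in $[-\pi,\pi]$ such that $\phi(0)=1$, $\phi(t_i)=0$ and $\|\phi\|_A\leqs n^3$.
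\end{lem}

\begin{proof}
Let $j_i$ be the endpoint nearer to $0$ of the interval containing $t_i$. The $j_i$ are distinct nonzero integers, with $|j_i|\leqs|t_i|$ and $|t_i-j_i|\leqs1$. The function
\[
\phi(t)=\sinc(\pi t)\prod_i\frac{j_i}{t_i}\cdot\frac{t-t_i}{t-j_i}
\]
is entire of exponential type $\pi$ and takes the required values.

For real $t$, the $i$-th factor is at most $1+|t-j_i|^{-1}$ in modulus. At most one $j_i$ has $|t-j_i|<\frac12$, and its factor is absorbed by the sine. The product of the others is at most
\[
\prod_{l=1}^n\Big(1+\frac1{l-1/2}\Big)^2=(2n+1)^2.
\]
So $|\phi(t)|\leqs Cn^2/(1+|t|)$. By the Paley--Wiener and Plancherel theorems, $\|\phi\|_A\leqs C\|\phi\|_{L^2}\leqs n^3$.
\end{proof}

\begin{lem}\label{lem:pot}
Let $0<d<2\pi$ and $x_d=1/\sin(d/4)$. Put
\[
\mathcal G=\C\setminus\{x\in\R:|x|\geqs x_d\},\qquad\mathcal U(z)=\int_{-1}^1\log|z-x|\,dx.
\]
There is a continuous function $\psi$ on $\C$, with $\psi(\bar z)=\psi(z)$, such that $\psi-\mathcal U$ is harmonic in $\mathcal G$, the function $\psi-\frac d2|\im z|$ vanishes on $\partial\mathcal G$ and at infinity, and $\psi(0)=2\log\tan(d/8)$.
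\end{lem}

\begin{proof}
Put $\alpha=d/4$. In the upper half-plane, define
\[
\Theta(z)=2\arctan\Big(\tan\alpha\,\sqrt{1-x_d^2/z^2}\Big),\qquad\psi(z)=\im\int_{x_d}^z\Theta,
\]
with principal branches. The square root has positive real part, so $\Theta$ is holomorphic. It extends continuously to $\R$, apart from logarithmic singularities at $\pm1$. Extend $\psi$ to $\C$ by symmetry.

On the real axis, $\re\Theta=\pi$ for $|x|<1$, and $\re\Theta=0$ for $1<|x|<x_d$. Since $\Delta\psi=2\re\Theta\,dx$, the function $\psi-\mathcal U$ is harmonic in $\mathcal G$.

The function $\im\Theta$ is odd on $\R$ and vanishes for $|x|\geqs x_d$. So $\psi=0$ on $\partial\mathcal G$. Moreover $\Theta=\frac d2+O(|z|^{-2})$, which gives the statement at infinity.

Finally, substitute $x=x_d\sin\varphi$ and integrate by parts, using the antiderivative $\sin\varphi-\sin\alpha$ of $\cos\varphi$. This gives
\begin{align*}
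-\psi(0)&=x_d\int_0^{\pi/2}\log\left|\frac{\sin(\varphi+\alpha)}{\sin(\varphi-\alpha)}\right|\cos\varphi\,d\varphi\\
&=2\cos\alpha\int_0^{\pi/2}\frac{d\varphi}{\sin\varphi+\sin\alpha}=2\log\cot\frac\alpha2 .\qedhere
\end{align*}
\end{proof}

\end{document}
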